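# The Limits of Margin Calibration: Local Minimizers and a Sharp Threshold at IoU One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin calibration (Li, Yu and Zhang 2020) trains a segmentation model by applying a shifted log-loss to each one-versus-rest margin. It is presented as consistent with the mean Intersection-over-Union (mIoU). We determine how far this claim can be made true. We allow any nonnegative convex penalty on each margin that has a derivative of the natural sign at zero, tuned with full knowledge of the distribution. For at least three classes, unrestricted scores and a posterior with positive density, we give an exact condition under which some such loss has only mIoU-optimal local minimizers, however ties are broken. The condition holds when an optimal segmentation has IoU at least 1/2 on every class, and a weighted hinge loss then succeeds. With four or more classes, the value 1/2 cannot be lowered, and neither the log-loss nor a hinge loss with uneven false-positive offsets ever succeeds.

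## 1 Introduction

Medical segmentation assigns a label to every pixel, and the structures of interest often occupy a small part of the image. Models are therefore judged by mIoU, which gives a small lesion the same weight as the background. Since mIoU is an average of ratios over the whole dataset, mini-batch training usually replaces it with a sum of pixel losses.

Li, Yu and Zhang (2020) derive such a loss from a generalization bound. They bound the false negatives and false positives of each class by ramp functions of its margin, and choose the offsets of the ramps from the label frequencies. They then replace each ramp by a convex log-loss and add the terms. They list consistency with the evaluation metric among the advantages of this loss, while noting that the resulting training mIoU may be sub-optimal.

Could better offsets, class weights or convex penalties remove the sub-optimality? The margins contain a maximum, so the loss need not be convex in the scores. We therefore ask that every *local* minimizer be optimal. We work with unrestricted scores, and the first three results assume that the posterior has a positive density.

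1. Some loss of this form succeeds exactly when an explicit inequality holds for every three classes. Optimal IoU scores of at least 1/2 suffice, and with four or more classes no smaller constant does (Theorem 1, Corollary 1.1).
2. When the inequality fails, differentiable, strictly convex, monotone penalties fail even at their global minimizers (Theorem 2).
3. With four or more classes, a successful loss must be affine near zero, and a successful hinge loss must have equal false-positive offsets (Theorem 3).
4. Explicit examples show that the original loss can miss the optimum by a large amount (Section 4).

## 2 Related work

Overlap-based objectives include the Lovász-softmax loss (Berman et al. 2018) and soft Dice (Eelbode et al. 2020). Consistent methods are known for binary IoU (Bao and Sugiyama 2020) and for image-level scores (Dai and Li 2023). Narasimhan et al. (2015) showed that optimal rules for smooth multiclass metrics are cost-sensitive rules, and our Lemma 1 is an instance of their result. Such rules can be learned by estimating the posterior, or with the loss of Lee, Lin and Wahba (2004). Those methods do not have the form studied here, so our lower bounds do not apply to them.

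Uneven margins for imbalanced classes were studied by Cao et al. (2019). Their consistency has been examined for balanced error (Menon et al. 2021) and for accuracy (Cortes et al. 2025). The loss of Crammer and Singer (2001) is known to produce ties when no class has a majority (Zhang 2004; Liu 2007; Tewari and Bartlett 2007), and Lemma 2(a) adapts that observation. The extended version of margin calibration (Yu et al. 2021) keeps the original loss and describes it as a compromise. To our knowledge, the minimizers of this family have not been characterized for mIoU.

## 3 Method

### 3.1 Problem setup and notations

A *task* is the distribution of a pixel $(x,y)$, where $x$ contains the image and the position, and $y\in\{1,\dots,c\}$ with $c\ge3$. Write $q_k(x)=P(y=k\mid x)$ and $p_k=P(y=k)$. The task is *rich* if $q(x)$ has an almost everywhere positive density on the simplex. For a rule $h$, define
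$$U_k=P(h(x)=k\text{ or }y=k),\qquad J_k=\frac{P(h(x)=k,\ y=k)}{U_k},\qquad \mathrm{mIoU}(h)=\frac1c\sum_kJ_k .$$
This is the data-distribution mIoU of Li et al. A rule that maximizes it is *optimal*.

Scores $s\in\mathbb R^c$ have margins $\lambda_k=s_k-\max_{l\ne k}s_l$. A **margin loss** is
$$\ell(s,y)=u_y(\lambda_y)+\sum_{k\ne y}v_k(\lambda_k).\tag{1}$$
Here $u_k,v_k:\mathbb R\to[0,\infty)$ are convex and differentiable at zero, with $\alpha_k=-u_k'(0)>0$ and $\beta_k=v_k'(0)>0$. This is the usual condition for calibration of a convex binary loss (Bartlett et al. 2006). The loss of Li et al. is
$$u_k(\lambda)=\log_2(1+2^{\rho_{k0}-\lambda}),\qquad v_k(\lambda)=\log_2(1+2^{\rho_{0k}+\lambda}),\tag{2}$$
with false-negative offsets $\rho_{k0}>0$ and false-positive offsets $\rho_{0k}>0$.

With unrestricted scores, each $x$ is optimized separately. At a posterior $q$ in the interior of the simplex, the conditional risk is
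$$R_q(\lambda)=\sum_kg_k(\lambda_k),\qquad g_k=q_ku_k+(1-q_k)v_k .$$
Each $g_k$ is convex and tends to infinity at both ends. The **drive** of class $k$ is
$$d_k=-g_k'(0)=(\alpha_k+\beta_k)q_k-\beta_k .$$
It is positive exactly when $q_k>\tau_k:=\beta_k/(\alpha_k+\beta_k)$.

The possible margin vectors form the boundary $\Gamma$ of the polyhedron
$$K=\{\lambda:\lambda_k+\lambda_l\le0\text{ for all }k\ne l\}.$$
Indeed, scores modulo a common shift map homeomorphically onto $\Gamma$, with inverse $s_k=\min(\lambda_k,0)$. So we may study local minimizers on $\Gamma$. Class $j$ is a *top class*, meaning that it has a largest score, exactly when $\lambda_j\ge0$.

Given a top class $j$, put $t=\lambda_j$ and $T=\{l\ne j:\lambda_l=-t\}$. The set $T$ is nonempty, and all remaining coordinates are below $-t$. The following small moves stay in $\Gamma$.

- **M1.** Move a coordinate that is below $-t$.
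- **M2.** If $|T|\ge2$, lower one member of $T$.
- **M3.** Raise $j$ by $\varepsilon$ and lower all of $T$ by $\varepsilon$. If $|T|=1$, then $\varepsilon$ may have either sign.
- **M4.** If $t>0$, lower $j$ by $\varepsilon$ and raise one member of $T$ by $\varepsilon$.

A rule $h$ is *reachable* if, for almost every $x$, $h(x)$ is a top class of some local minimizer of $R_{q(x)}$. Any tied class is allowed, because an arbitrarily small change of scores selects it. The **regret** of a loss is the optimal mIoU minus the infimum of mIoU over reachable rules.

### 3.2 Theoretical limits

We first describe optimal rules and local minimizers.

**Lemma 1.** *A rich task has an optimal rule. Every optimal rule $h^*$, even a randomized one, has $0<J_k<1$ for all $k$ and almost surely equals*
$$\arg\max_k b_k(q),\qquad b_k(q)=\frac{(1+J_k)q_k-J_k}{U_k},\tag{3}$$
*where $J_k,U_k$ are its own values. Moreover:*

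*(a) For any $i\ne j$, there is an open ball in the simplex, centred on the hyperplane $b_i=b_j$, on which $b_i$ and $b_j$ exceed all other $b_k$.*

*(b) If $h^*\ne j$ on a nonempty open set of posteriors, this set contains a ball on which changing the prediction to $j$ strictly lowers mIoU.*

**Proof.** Randomized rules $(h_k(x))_k$ form a weakly compact convex subset of $L^2$. On this set
$$J_k=\frac{\mathbb E[h_kq_k]}{p_k+\mathbb E[h_k(1-q_k)]}$$
is weakly continuous, so a maximizer $h^*$ exists. Differentiating towards any $h$ gives $\mathbb E\sum_k(h_k-h_k^*)b_k\le0$. Ties among the $b_k$ have probability zero, which proves (3). Class $k$ wins near the vertex $e_k$, so $J_k>0$. Since $0<q_k<1$ almost surely, $J_k<1$.

For (a), $b_i-b_j$ changes sign along the edge from $e_i$ to $e_j$. At the crossing, one of $q_i,q_j$ is at least $1/2$, so the common value is positive. All other $b_k$ are negative there. Take a nearby interior point of the hyperplane.

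For (b), take a ball whose closure lies in the interior of one decision region. After the change, that region has a hole. By (3), the regions of an optimal rule are convex up to null sets. ∎

**Lemma 2.** *Let $q$ be interior, with all drives nonzero, and let $E=\{k:d_k>0\}$.*

*(a) If $E\ne\emptyset$ and $2\max_E d_k\le\sum_Ed_k$, some global minimizer has every member of $E$ as a top class.*

*(b) A class $i$ with strictly largest drive is a top class of some local minimizer.*

*Both statements also hold for the problem restricted to any set of at least two classes.*

**Proof.** (a) Put $\lambda_k=0$ on $E$. For $k\notin E$, let $\lambda_k$ minimize $g_k$, so that $\lambda_k<0$. Since $|E|\ge2$, this point is in $\Gamma$. For any $\lambda'\in\Gamma$, convexity gives
$$R_q(\lambda')-R_q(\lambda)\ge-\sum_{k\in E}d_k\lambda'_k .$$
The right side is nonnegative if $\lambda'\le0$ on $E$. Otherwise $\lambda_j'=t>0$ for some $j\in E$, and it is at least $t(\sum_{E\setminus\{j\}}d_k-d_j)\ge0$.

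(b) If (a) applies, we are done. Otherwise either $E=\emptyset$ or $d_i>\sum_{E\setminus\{i\}}d_k$. In both cases $d_i>\sum_{k\in T}d_k$ for every nonempty $T$ not containing $i$. Minimize $R_q$ over the closed set $\Gamma\cap\{\lambda_i\ge0\}$. If the minimizer had $\lambda_i=0$, move M3 would have derivative $-d_i+\sum_Td_k<0$. Hence $\lambda_i>0$, and the point is a local minimizer on $\Gamma$.

Neither argument uses $\sum_kq_k=1$, which gives the last statement. ∎

For an optimal rule, put $U_{\max}=\max_kU_k$ and
$$\Delta=\min_{|S|=3}\ \sum_{k\in S}\frac{J_k+U_k/U_{\max}}{1+J_k}.\tag{4}$$

**Theorem 1.** *Let the task be rich.*

*(a) Suppose that an optimal rule has $\Delta>1$. Choose $M\in[0,1/U_{\max})$ such that any three of the numbers $(J_k+MU_k)/(1+J_k)$ sum to at least 1. For any offsets $\rho_{k0}\ge\rho>0$, the following hinge loss has zero regret:*
$$u_k(\lambda)=\Big(\frac1{U_k}-M\Big)(\rho_{k0}-\lambda)_+,\qquad v_k(\lambda)=\Big(\frac{J_k}{U_k}+M\Big)(\rho+\lambda)_+ .\tag{5}$$

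*(b) If every optimal rule has $\Delta\le1$, every margin loss has positive regret. If every optimal rule has $\Delta<1$, the infimum of the regret over all margin losses is positive.*

**Proof.** (a) Here $d_k=b_k-M$ and $\tau_k=(J_k+MU_k)/(1+J_k)$, so at most two drives are positive. For almost every $q$, the drives are also distinct and nonzero. Each $g_k$ is strictly decreasing below $-\rho$ and has slope $-d_k$ on $[-\rho,\rho]$. Consider a local minimizer, with $j,t,T$ as in Section 3.1.

Suppose that $t<\rho$. If $T=\{l\}$, M3 changes the risk by $\varepsilon(d_l-d_j)$, which is negative for one sign of $\varepsilon$. If $|T|\ge2$, M2 forces $d_l>0$ on $T$, and hence $d_j<0$. Then M4 lowers the risk when $t>0$, and lowering $j$ alone does so when $t=0$. Each case is a contradiction, so $t\ge\rho$.

By M1, every class other than $j$ now belongs to $T$. If $d_i>d_j$ for some $i$, convexity shows that M4 changes the risk by at most $\varepsilon(d_j-d_i)<0$. So the unique top class is the one selected by (3).

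(b) Take margin losses $\ell^n$ whose regrets tend to zero. We show that some optimal rule has $\Delta\ge1$, and that $\Delta>1$ if the sequence is constant. We pass to subsequences when needed.

*The rules converge.* By Lemma 2(b), $h^n=\arg\max_kd_k^n$ is reachable. A weak limit $h^*$ of these rules is therefore optimal, and it is deterministic by Lemma 1. Hence $P(h^n=h^*)\to1$. Let $J_k,U_k,b_k$ refer to $h^*$.

*The drives converge.* Multiply each loss by a positive constant so that $\alpha_1^n+\beta_1^n=(1+J_1)/U_1$. Then $d_1^n=b_1-M_n$ with $-J_1/U_1<M_n<1/U_1$, and we may assume $M_n\to M$.

Fix $j\ne1$. Normalized to unit norm, the affine functions $d_1^n-d_j^n$ converge to some $\psi\ne0$. Since $P(h^n=h^*)\to1$, we have $\psi\ge0$ on the region of class 1 and $\psi\le0$ on the region of class $j$. By Lemma 1(a), $\psi$ is a positive multiple of $b_1-b_j$. The functions $1,q_1,q_j$ are linearly independent because $c\ge3$. Comparing coefficients of $q_1$ thus gives $d_1^n-d_j^n\to b_1-b_j$. Therefore
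$$d_k^n\to b_k-M\quad\text{uniformly, for every }k.\tag{6}$$
At $e_k$ this reads $\alpha_k^n\to1/U_k-M$. So $M\le1/U_{\max}$, with strict inequality for a constant sequence. Also $\tau_k^n\to\tau_k:=(J_k+MU_k)/(1+J_k)$.

*Three classes cannot all have positive drive.* Suppose that $\sum_{k\in S}\tau_k<1$ for a triple $S$. For a suitable $\delta>0$, there is a posterior supported on $S$ with
$$q_k=\tau_k+\delta\,U_k/(1+J_k),\qquad k\in S .$$
At this point $b_k-M$ equals $\delta$ on $S$ and is nonpositive elsewhere. So on a fixed nearby open set $O$, for all large $n$, the drives of $S$ lie in $(2\delta/3,4\delta/3)$ and all others are below $2\delta/3$. By Lemma 2(a), at almost every point of $O$ all of $S$ are top classes of a global minimizer.

Lemma 1(b) gives a ball in $O$ and a class $j\in S$ such that switching $h^*$ to $j$ on the ball lowers mIoU. Switching $h^n$ in the same way gives reachable rules whose mIoU converges to this lower value, a contradiction.

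Hence any three $\tau_k$ sum to at least 1. The bound on $M$ now gives the claim about $\Delta$. ∎

For $c=3$, one term of (4) equals 1, so the condition always holds. With more classes it gives a sharp threshold.

**Corollary 1.1.** *If a rich task has an optimal rule with all $J_k\ge1/2$, then (5) with $M=0$ has zero regret. For every $c\ge4$ and $J\in(0,1/2)$, there is a rich task whose optimal rules have all $J_k>J$, and on which the regret of all margin losses is bounded away from zero.*

**Proof.** The first statement follows from $J_k/(1+J_k)\ge1/3$.

For the second, fix $a\in(J,1/2)$ and a small $\varepsilon$. Start with a finite task. Each class $k\le3$ has pure pixels, with posterior $e_k$, of mass $a\varepsilon$. Each class $k\ge5$ has pure pixels of mass $1/c$. The remaining pixels, of mass $m=4/c-3a\varepsilon$, share one posterior. Among them each class $k\le3$ has mass $(1-a)\varepsilon$, and class 4 has the rest.

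A rule that gives a fraction $z$ of the shared pixels to a class $k\le3$ has
$$J_k\le\frac{a\varepsilon+z(1-a)\varepsilon}{\varepsilon+z(m-\varepsilon)}\le a .$$
Predicting the most probable class attains $a$ on these classes and $1-O(\varepsilon)$ on the others.

To make the task rich, draw $\xi$ uniformly from the simplex. Replace $q$ by $\xi$ with probability $\varepsilon^2$, and by $(1-\varepsilon^2)q+\varepsilon^2\xi$ otherwise, including this randomness in $x$. Every IoU changes by $O(\varepsilon)$.

Every optimal rule therefore has $J_k=a+O(\varepsilon)$ for $k\le3$ and $J_k=1-O(\varepsilon)$ otherwise. For $k\le3$ we have $U_k\le p_k/J_k=O(\varepsilon)$, while $U_{\max}\ge1/c$. Hence $\Delta\le3a/(1+a)+O(\varepsilon)<1$, and Theorem 1(b) applies. ∎

For smooth penalties, including (2) with arbitrary positive class weights, a perfect optimizer does not remove the obstruction.

**Theorem 2.** *Let the task be rich, with $\Delta\le1$ for every optimal rule. Let all $u_k,v_k$ be differentiable and strictly convex, with $u_k$ decreasing and $v_k$ increasing. Then some rule that almost surely selects a top class of a global minimizer is not optimal.*

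**Proof.** The hypothesis implies $c\ge4$. By continuity and locally uniform coercivity, the interior posteriors at which a given class tops a global minimizer form a relatively closed set. So measurable rules of the stated kind exist. Suppose that all are optimal, and fix one, $h^*$.

The last step in the proof of Theorem 1 applies to the drives of the present loss, and shows that any three $\tau_k$ sum to at least 1. Thus at most two drives are nonnegative at an interior posterior. Choose $j$ with $U_j=U_{\max}$. It suffices to prove
$$\tau_i<\frac{J_i+U_i/U_j}{1+J_i}\quad\text{for all }i,\tag{7}$$
since this gives $\Delta>1$. The case $i=j$ is immediate. Fix $i\ne j$, and let $\Pi$ be the part of the hyperplane $b_i=b_j$ inside the ball of Lemma 1(a).

*Claim: for some $t\ge0$, the equality $g_i'(t)=g_j'(t)$ holds at two points of $\Pi$ with different $q_i$.*

By closedness, every $q\in\Pi$ has global minimizers $\lambda,\lambda'$ with $\lambda_i\ge0$ and $\lambda_j'\ge0$. If $\lambda=\lambda'$, then $\lambda_i=\lambda_j=0$. A third zero coordinate would give three nonnegative drives by M2. So M3 applies with both signs, and $g_i'(0)=g_j'(0)$.

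Now let $\lambda\ne\lambda'$. The unconstrained minimizer $\lambda^*$ of $R_q$ is then interior to $K$, since otherwise the unique minimizer over $K$ would lie on $\Gamma$. By convexity, a minimizer on $\Gamma$ also minimizes $R_q$ outside the interior of $K$. Thus $\lambda$ is the unique minimizer on a half-space $\lambda_i+\lambda_l\ge0$. It exceeds $\lambda^*$ in coordinates $i,l$, agrees with it elsewhere, and satisfies $g_i'(\lambda_i)=g_l'(\lambda_l)$. The same holds for $\lambda'$ with a different pair $\{j,l'\}$.

The concave function $q\mapsto\min_\Gamma R_q$ is differentiable along $\Pi$ at almost every point of $\Pi$. Put $w_k=v_k-u_k$, so that $w_k'>0$. At such a point, differentiating in the directions $e_k-e_{k'}$ with $k,k'\notin\{i,j\}$ shows that
$$w_k(\lambda_k)-w_k(\lambda_k')\quad\text{is the same for all }k\notin\{i,j\}.$$
If $l\notin\{i,j\}$ and $l\ne l'$, this difference is positive at $l$ and nonpositive at a fourth class. The symmetric case is also impossible, so $l=l'\notin\{i,j\}$. The difference then vanishes at a fourth class, and hence $\lambda_l=\lambda_l'$. Consequently
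$$t_l\ge0\quad\text{and}\quad g_i'(t_l)=g_j'(t_l),\tag{8}$$
where $t_l(q_i,q_l)$ is the unique solution of $g_i'(t)=g_l'(-t)$.

The function $t_l$ is continuous, and it is injective in $q_l$ because $w_l'>0$. The condition $g_i'(0)=g_j'(0)$ and the conditions (8) define finitely many closed subsets of $\Pi$. They cover almost all of $\Pi$, hence all of it, so one has nonempty interior. In the first case take $t=0$. In the second, $q_i$ and $q_l$ vary independently because $c\ge4$, and the intermediate value theorem gives the same $t_l$ at two values of $q_i$. This proves the claim.

For this $t$, the affine function $g_j'(t)-g_i'(t)$ of $(q_i,q_j)$ vanishes on the line $b_i=b_j$. So for some $\kappa>0$ and $M$,
$$-g_i'(t)=\kappa(b_i-M),\qquad -g_j'(t)=\kappa(b_j-M).$$
Setting $q_j=1$ and using $u_j'(t)<0$ gives $M<1/U_j$. By convexity $d_i\ge-g_i'(t)$, so $b_i\le M$ at $q_i=\tau_i$. This proves (7). ∎

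### 3.3 A practical implementation

The loss (5) is a sum over pixels, so its mini-batch estimate is unbiased. At almost every posterior, its local minimizers satisfy $|\lambda_k|\ge\rho$ for all $k$. The ramps with offset $\rho$ then equal the error indicators, so the ramp-based lower bound of Li et al., evaluated on the distribution, equals the optimal mIoU. The $2c$ weights depend on the unknown optimum and must be tuned. We do not analyse that tuning.

One might wish to smooth the hinge, or to restore the offsets $\rho_{0k}\propto\sqrt{1-p_k}/p_k$ prescribed by Li et al. Both changes are restricted by the next theorem.

**Theorem 3.** *Let $c\ge4$, and let a margin loss have zero regret on a rich task.*

*(a) Every $u_k$ and $v_k$ is affine near zero. In particular, (2) never has zero regret, for any offsets and positive class weights.*

*(b) If $u_k=\alpha_k(\rho_{k0}-\lambda)_+$ and $v_k=\beta_k(\rho_{0k}+\lambda)_+$ with positive offsets, then all $\rho_{0k}$ are equal.*

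**Proof.** By the proof of Theorem 1, we may rescale so that $d_k=b_k-M$, and any three $\tau_k$ sum to at least 1. By Lemma 1(b), no class without the largest drive can top a local minimizer throughout an open set of posteriors.

(a) Fix distinct $i,j,k$, and consider the point on their face where the three drives are equal. It has three positive coordinates. This is clear if the common value of $b$ is positive. Otherwise each coordinate is below $1/2$, and they sum to 1. The common drive is nonpositive, and the other drives are negative.

Lower $d_i,d_j$ by $2\varepsilon$ and $d_k$ by $\varepsilon$, and share the freed mass among the other classes. This gives an interior point $\bar q$ with all drives negative and $d_i=d_j<d_k$.

There is $r>0$ such that, near $\bar q$, all minimizers of $g_l$ with $l\notin\{i,j\}$ lie below $-r$. Indeed, $g_l(-2r)<g_l(-r)$ at $\bar q$ for small $r$, and this persists nearby.

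Put $\Phi_q(t)=g_i(t)+g_j(-t)$, so that $\Phi_{\bar q}'(0)=0$. Suppose that $\Phi_{\bar q}(r)>\Phi_{\bar q}(0)$. For every nearby $q$ with $d_i>d_j$, the function $\Phi_q$ then has a minimizer $t\in(0,r)$. Setting $\lambda_i=t$, $\lambda_j=-t$ and placing each other class at its own minimizer gives a local minimizer with top class $i$. Since $d_i<d_k$, this is a contradiction.

The same argument applies at $-r$, so $\Phi_{\bar q}$ is constant on $[-r,r]$. It is a positive combination of four convex functions, so each of them is affine there.

(b) Order the classes by increasing $\rho_{0k}$. When $d_l<0$, the only minimizer of $g_l$ is $-\rho_{0l}$. So the argument for (a), with $(i,j)=(1,2)$, allows any $r<\rho_{03}$. Since $v_1$ has a kink at $-\rho_{01}$, we get $\rho_{01}=\rho_{02}=\rho_{03}=:\rho$.

Let $S=\{l:\rho_{0l}=\rho\}$, and suppose that $k\notin S$. We have $\sum_l\tau_l>1$ because $c\ge4$. Take $q_k$ just below $\tau_k$ and the other $q_l$ proportional to $\tau_l$. Near this point, all drives are negative and $d_k$ is largest. On a smaller open set, a fixed class $i$ has the strictly largest drive within $S$.

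By Lemma 2(b), $i$ tops a local minimizer of the problem restricted to $S$. This minimizer has $t\le\rho$, since otherwise M4 lowers the risk. Placing each $l\notin S$ at $-\rho_{0l}<-t$ extends it to a local minimizer of the full problem. Its top class is $i$, a contradiction. ∎

Thus a successful hinge loss can have uneven false-negative offsets, as in (5), but not uneven false-positive offsets.

### 3.4 Complexity analysis

The two largest scores of a pixel determine all its margins. Evaluating (5) on $n$ pixels therefore takes $O(nc)$ time, as for (2).

## 4 Examples and analysis

Three finite examples show how large the failures can be. For the loss (2), $\alpha_k$ and $\beta_k$ lie in $(1/2,1)$, so
$$1/3<\tau_k<2/3\quad\text{for all positive offsets.}\tag{9}$$
Write $\bar e_k=(1-\varepsilon^3)e_k+\varepsilon^3\mathbf 1/c$. Weights of pixel types are normalized to sum to 1, and limits are taken as $\varepsilon\to0$.

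### 4.1 Classes that no offset recovers

**Proposition 1.** *For $c\ge3$, there are tasks with optimal mIoU at least $(c+2)/(3c)-o(1)$ on which, for all positive offsets, every reachable rule of (2) has mIoU at most $1/c$.*

**Proof.** Take one pixel type of weight 1 and posterior $\bar e_1$. For each $k\ge2$, take a type of weight $\varepsilon$ and posterior $\frac23e_1+\frac13\bar e_k$. Predicting $k$ on type $k$ gives $J_1\to1$ and $J_k\to1/3$ for $k\ge2$.

By (9), every type has $d_1>0>d_k$ for $k\ge2$. Suppose that a local minimizer has a top class $j\ne1$. By M1, class 1 lies in $T$. If $t>0$, M4 lowers the risk. If $t=0$, M3 with class 1 on top does so. Hence only class 1 is ever predicted. ∎

### 4.2 A nearly noiseless task

**Proposition 2.** *For $c\ge6$, there are tasks on which predicting the most probable class gives mIoU $1-o(1)$, while (2) has a reachable rule with mIoU at most $4/c+o(1)$. This holds for all positive offsets that agree on equally frequent classes, including those of Li et al.*

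**Proof.** For each $k$, take a clean type with posterior $\bar e_k$, of weight 1 if $k\le4$ and $\varepsilon^2$ if $k\ge5$. For each $k\ge5$, add an ambiguous type of weight $\varepsilon$ and posterior $(\bar e_1+\dots+\bar e_4)/4$. Predicting the most probable class gives every IoU the value $1-O(\varepsilon)$.

On clean types, this prediction is reachable by Lemma 2(b). On the ambiguous type indexed by $k$, all drives are negative by (9). Pick another $k'\ge5$. Since $g_k=g_{k'}$, the strictly convex function $g_k(t)+g_{k'}(-t)$ is minimized at zero. Placing the other classes at their own minimizers gives a strict local minimizer on $\Gamma$ with top classes $k,k'$. Select $k$ there. Then $J_k\le p_k/P(h=k)=O(\varepsilon)$ for all $k\ge5$. ∎

### 4.3 Linear heads

Consistency for unrestricted scores need not transfer to linear models (Long and Servedio 2013). The next example covers (2) with class-independent offsets. It also covers (5) with class-independent parameters, because $\tau_k\ge1/3$ means $\alpha_k\le2\beta_k$.

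**Proposition 3.** *Let $c\ge6$, and let $u_k=u$ and $v_k=v$ for all $k$, with $\alpha\le2\beta$. There is a balanced, linearly separable dataset on which the training loss of the model $s=Wx$ has a local minimizer with mIoU zero.*

**Proof.** Take all permutations of $(5/4,1,\dots,1,1/2,0)\in\mathbb R^c$, each labelled by the position of $5/4$. The matrix $W=I$ separates them.

Let $\mathcal C$ be the open convex set of matrices that, on every sample, rank the position of $0$ strictly first and the position of $1/2$ strictly second. All margins are linear on $\mathcal C$, so the training loss is convex there. Both $\mathcal C$ and the loss are invariant under $W\mapsto PWP^\top$ for permutation matrices $P$.

Averaging any $W\in\mathcal C$ over these maps therefore gives a matrix $-\gamma I+\gamma'\mathbf 1\mathbf 1^\top$, with $\gamma>0$ and no larger loss. Its loss is
$$f(\gamma)=v(\gamma/2)+v(-\gamma/2)+(c-3)v(-\gamma)+u(-5\gamma/4).$$
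Now $f'(0)=5\alpha/4-(c-3)\beta<0$ and $f(\gamma)\to\infty$, so $f$ has a minimizer $\gamma^*>0$. The matrix $-\gamma^*I$ minimizes the loss on $\mathcal C$ and misclassifies every sample. ∎

## 5 Conclusion

For rich tasks and unrestricted scores, a loss of the form (1) can have only mIoU-optimal local minimizers exactly when some optimal rule has $\Delta>1$. A weighted hinge achieves this whenever the optimal IoU scores are all at least 1/2. With four or more classes, this constant is best possible, and the log-loss never achieves it.

Two questions remain. We have not determined the size of the unavoidable regret when $\Delta<1$. For penalties outside Theorem 2, our lower bound uses local minimizers, and we do not know the exact condition when only global minimizers count.
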